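# One Side of the Ray Is Enough: A Short Proof of the Convergence Guarantees for Trust the Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Trust the Critics (TTC) algorithm of Milne, Bilocq and Nachman moves a probability density towards a target by gradient steps on Wasserstein-1 Kantorovich potentials. Their main theorem describes one such step exactly, giving the new potential, distance, optimal map and density. Its proof depends on the regularity theory of transport rays, including the fact that ray endpoints form a null set. We prove the whole theorem, and the convergence rate that follows from it, without this theory. Comparing two transport segments cut to the same length shows that the gradient step has a Lipschitz inverse on a single set of full measure. Beyond that, only duality, Rademacher's theorem and the area formula are needed. The same estimate shows that, if almost no mass is stationary, a step of any length preserves the existence of a density.

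## 1. Introduction

The critic of a Wasserstein GAN [1] approximates a Kantorovich potential $u$ between a source distribution $\mu$ and a target $\nu$. Milne, Bilocq and Nachman [8] use it to move the source directly, replacing $\mu$ by

$$\tilde\mu=(I-\eta\nabla u)_\#\mu .$$

They prove that if $\mu$ has a density and $\eta$ is below the minimal transport length, then the distance to $\nu$ drops by exactly $\eta$ and $\tilde\mu$ has an explicit density. The step can therefore be repeated, which gives an initial geometric rate of convergence.

The difficult part is the density, since $\nabla u$ need not be continuous. In [8] this is handled by showing that $\nabla u$ is Lipschitz at points that stay away from both ends of their transport rays. However, the hypothesis on $\eta$ only provides room on the descending side of a point. The other side has to be controlled separately.

We avoid that side altogether. If $u$ decreases at unit rate along segments of length $\ell$ starting at $x$ and at $x'$, and is differentiable at both points, then

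$$\langle \nabla u(x)-\nabla u(x'),\,x-x'\rangle\le \frac{|x-x'|^2}{\ell}. \tag{1}$$

The proof takes two lines. For $\eta<\ell$, it follows that $I-\eta\nabla u$ has a Lipschitz inverse, and the change of variables only involves that inverse.

This paper makes three contributions:

1. We give a short proof of Theorems 1 and 2 of [8] under their original hypotheses. No result about transport rays is quoted.
2. We obtain a pointwise upper bound for the new density from the same argument.
3. We show that densities survive steps that overshoot, provided almost no mass is stationary. Under that hypothesis this answers a question raised in [9].

Section 2 compares the argument with earlier ones and identifies the ideas it borrows. Section 3 fixes the setting and states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Related work

The only complete proof of Theorem 1 that we know of is the one in [8]. Besides the standard facts that we also use, it requires:

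- a Lipschitz bound for $\nabla u$ away from ray endpoints, derived from Lemmas 16 and 22 of Caffarelli, Feldman and McCann [3];
- the Lebesgue negligibility of ray endpoints [3, Lemma 25];
- upper semicontinuity of the distance to the upper endpoint, followed by a countable exhaustion to prove that an image set is measurable.

To iterate the theorem, [8] also proves that the gradient of the potential is unique almost everywhere. None of these steps occurs below. We keep from [8] the use of duality to certify optimality, and the final change of variables. The later paper [9] estimates the decrease of the distance for longer steps, and leaves open whether they preserve densities.

The ingredients of our key estimate are known. Cavalletti [5, Lemma 4.4] shows that a family of pairs $(x,y)$ with $u(x)-u(y)=|x-y|$ is cyclically monotone for the quadratic cost whenever $u(y)$ is ordered like $u(x)$. Inequality (1) is the two-point case with $u(y)=u(x)-\ell$. The passage from a monotone map to an interpolant with Lipschitz inverse is McCann's argument for displacement interpolation [7]. Lemma 1 below is classical [11, Lemmas 3.5 and 3.6]. We prove what we need of each. Our observation is that, once all segments are cut to a common length, these elementary facts replace the entire list above, for an arbitrary optimal map and potential.

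Other absolute continuity estimates in $L^1$ transport are due to Santambrogio [10], who uses displacement interpolation and approximation by discrete measures, and to Caravenna [4], who treats translation along rays for general norms. Bianchini and Cavalletti [2] deduce regularity from the measures of sets translated along rays. The counting argument for Proposition 1 is modelled on their use of such translates.

## 3. The TTC algorithm

### 3.1 Background on $L^1$ optimal transport

Throughout, $\Omega\subset\mathbb R^d$ is compact and convex, and $\mu,\nu$ are Borel probability measures on $\Omega$. We assume that $\mu$ has a density $\rho$ with respect to Lebesgue measure $\mathcal L_d$. Maps and densities are taken to be Borel.

The distance $W_1(\mu,\nu)$ is the least value of $\int|x-y|\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. It has the two standard descriptions [11, Sections 1.5 and 3.1]

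$$W_1(\mu,\nu)=\max_{u\ 1\text{-Lipschitz}}\Big(\int u\,d\mu-\int u\,d\nu\Big)=\inf_{T_\#\mu=\nu}\int|x-T(x)|\,d\mu . \tag{2}$$

The first equality holds for all probability measures on $\Omega$, and the second holds because $\mu$ has no atoms. A maximizer $u$ is a *Kantorovich potential*, and a minimizer $T$ is an *optimal map*. The *minimal transport length* of $T$ is

$$\ell_0(T)=\operatorname*{ess\,inf}_{x}\,|x-T(x)|,$$

where the essential infimum refers to the source measure of $T$.

We use two facts from real analysis. The first is Rademacher's theorem: a Lipschitz function is differentiable almost everywhere [6, 3.1.6].

The second is the area formula. Write $Dh(z)$ for the approximate differential of a map $h$ at $z$. This is the matrix satisfying $h(w)=h(z)+Dh(z)(w-z)+o(|w-z|)$ as $w\to z$ within some set of density one at $z$. It is unique, and equals the ordinary derivative whenever that exists. If $h:\Omega\to\mathbb R^d$ is $L$-Lipschitz on a Borel set $A$, then almost everywhere on $A$ the matrix $Dh$ exists and $|\det Dh|\le L^d$. Moreover, for Borel $\varphi\ge0$,

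$$\int_A\varphi(h(z))\,|\det Dh(z)|\,dz=\int_{\mathbb R^d}\varphi(y)\,\#\big(A\cap h^{-1}(y)\big)\,dy . \tag{3}$$

This is [6, 3.2.5] applied to an $L$-Lipschitz extension of $h|_A$. The derivative of the extension equals $Dh$ at almost every density point of $A$.

### 3.2 The algorithm

Given a potential $u$, set $\nabla u=0$ wherever the gradient does not exist. For $t\in\mathbb R$, define the Borel map

$$f_t=I-t\nabla u:\Omega\to\mathbb R^d .$$

Fix $\theta\in(0,1)$ and let $\mu_0=\mu$. At stage $n$, TTC takes any Kantorovich potential $u_n$ for $(\mu_n,\nu)$ and sets

$$\eta_n=\theta\,W_1(\mu_n,\nu),\qquad \mu_{n+1}=(I-\eta_n\nabla u_n)_\#\mu_n . \tag{4}$$

### 3.3 Convergence results for TTC

The main theorem concerns a single step.

**Theorem 1** ([8, Theorem 1]). *Let $u$ be a Kantorovich potential and $T$ an optimal map for $(\mu,\nu)$. Suppose $0<\eta<\ell_0(T)$, and put*

$$f=I-\eta\nabla u,\qquad g=I+\eta\nabla u,\qquad \tilde\mu=f_\#\mu .$$

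*Then:*

*i. $u$ is also a Kantorovich potential for $(\tilde\mu,\nu)$;*

*ii. $W_1(\tilde\mu,\nu)=W_1(\mu,\nu)-\eta$;*

*iii. $\tilde T=T\circ g$ is an optimal map for $(\tilde\mu,\nu)$, and $\ell_0(\tilde T)=\ell_0(T)-\eta$;*

*iv. $\tilde\mu$ has a density $\tilde\rho$, and for $\mu$-almost every $x$,*

$$\tilde\rho(f(x))=\rho(x)\,|\det Dg(f(x))|\le\Big(1-\frac{\eta}{\ell_0(T)}\Big)^{-d}\rho(x).$$

In [8], the last identity in iii is stated as the inequality $\ge$, and the upper bound in iv does not appear. The Jacobian in iv is the one supplied by the area formula, as it is in the proof in [8]. Section 4.1 shows why it cannot be read as an ordinary derivative.

Repeating the step gives the rate of convergence.

**Theorem 2** ([8, Theorem 2]). *Let $T$ be an optimal map for $(\mu,\nu)$. Write $W=W_1(\mu,\nu)$ and $\ell=\ell_0(T)$, and suppose $\ell>0$. Put*

$$N(\theta)=\big\lceil\log_{1-\theta}(1-\ell/W)\big\rceil-1,$$

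*with $N(\theta)=\infty$ if $\ell=W$. For any choice of potentials in (4),*

$$W_1(\mu_n,\nu)=(1-\theta)^nW\qquad\text{for all integers }0\le n\le N(\theta).$$

*If $\ell<W$, then $W_1(\mu_{N(\theta)},\nu)\le (W-\ell)/(1-\theta)$.*

Nothing is lost by assuming $\ell>0$, since for $\ell=0<W$ the range of $n$ is empty.

Our last result is not needed for the two theorems. It allows steps of any length, which may carry mass past its target and even out of $\Omega$.

**Proposition 1.** *Let $u$ be a Kantorovich potential and $T$ an optimal map for $(\mu,\nu)$, with $T(x)\ne x$ for $\mu$-almost every $x$. Then for every $\eta>0$, the measure $(I-\eta\nabla u)_\#\mu$ has a density on $\mathbb R^d$.*

The hypothesis holds whenever $\nu$ is concentrated on a Lebesgue null set $M$, since then $x\notin M$ and $T(x)\in M$ almost surely. This covers the targets supported on submanifolds studied in [9].

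## 4. Discussion and conclusion

### 4.1 Discussion of limitations

Like the analysis in [8], ours concerns exact potentials and does not address the error of a trained critic. Two further restrictions cannot be removed.

First, $g$ may have no ordinary derivative at any of the relevant points. Let $\Omega=[0,1]\times[0,3]$, and let $K\subset(0,1)$ be a Cantor set of positive length. Take $\mu$ uniform on $K\times[1,2]$, and set

$$T(a,b)=(a,0),\qquad \nu=T_\#\mu,\qquad u=\operatorname{dist}(\,\cdot\,,K\times\{0\}).$$

On the support of $\mu$ we have $u(x)-u(T(x))=|x-T(x)|$, so $u$ and $T$ are optimal, and $\ell_0(T)=1$. On $K\times(0,3)$ we have $g(z)=z+(0,\eta)$. Above the midpoint of a gap of $K$, the function $u$ is not differentiable, so $g(z)=z$. These midpoints accumulate at every point of $K$. Hence for $0<\eta<1$, the map $g$ is discontinuous at $f(x)$ for every $x$ in the support of $\mu$.

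Second, Proposition 1 fails if stationary mass is allowed. When $\mu=\nu$ is uniform on the unit ball $\Omega$, the function $u(x)=|x|^2/2$ is a Kantorovich potential. The step $\eta=1$ sends all the mass to the origin.

### 4.2 Conclusion

The guarantees for TTC depend only on the part of each transport ray that lies ahead of the moving point. On that part, inequality (1) makes the gradient step invertible with a Lipschitz inverse. Duality and one change of variables then give the theorem.

## Appendix A. Proofs of the mathematical results

Fix a potential $u$ and an optimal map $T$. For $\ell>0$, let $P_\ell$ be the Borel set of interior points $x$ of $\Omega$ at which $u$ is differentiable and

$$u(x)-u(T(x))=|x-T(x)|\ge\ell .$$

The function $|x-T(x)|-u(x)+u(T(x))$ is nonnegative, and by (2) its $\mu$-integral is zero. It therefore vanishes $\mu$-almost everywhere. Also, $\partial\Omega$ and the set where $u$ is not differentiable are Lebesgue null. Thus

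$$\mu\text{-almost every }x\text{ with }|x-T(x)|\ge\ell\text{ belongs to }P_\ell . \tag{5}$$

**Lemma 1.** *Let $x\in P_\ell$ and $e=(x-T(x))/|x-T(x)|$. Then $u(x-te)=u(x)-t$ for $0\le t\le\ell$, and $\nabla u(x-te)=e$ for $0\le t<\ell$.*

*Proof.* For every $w\in\Omega$,

$$u(x)-|w-x|\ \le\ u(w)\ \le\ u(T(x))+|w-T(x)| .$$

At $w=x-te$ both bounds equal $u(x)-t$, which is the first claim. For $0<t<\ell$, this point is interior to $\Omega$ by convexity. Both bounds are differentiable there with gradient $e$, so the same is true of $u$. For $t=0$, the gradient exists and has norm at most $1$. The first claim gives $\langle\nabla u(x),e\rangle=1$, so $\nabla u(x)=e$. ∎

**Lemma 2.** *Let $0<t<\ell$. Then $f_{-t}\circ f_t=I$ on $P_\ell$, and $f_t(A)$ is a Borel subset of $\Omega$ for every Borel $A\subset P_\ell$. Moreover, $f_{-t}$ is Lipschitz on $f_t(P_\ell)$ with constant $(1-t/\ell)^{-1}$.*

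*Proof.* For $x\in P_\ell$, Lemma 1 gives $f_t(x)\in\Omega$ and $\nabla u(f_t(x))=\nabla u(x)$. Hence $f_{-t}(f_t(x))=x$. It follows that

$$f_t(A)=\{z\in\Omega:\ f_{-t}(z)\in A\ \text{ and }\ f_t(f_{-t}(z))=z\},$$

which is a Borel set.

Now take $x,x'\in P_\ell$. Write $v=x-x'$, and let $e=\nabla u(x)$ and $e'=\nabla u(x')$, which are unit vectors. By Lemma 1, $u$ drops by $\ell$ from $x$ to $x-\ell e$, and by $\ell$ from $x'$ to $x'-\ell e'$. Adding these drops and exchanging the two lower points gives

$$2\ell=\big[u(x)-u(x'-\ell e')\big]+\big[u(x')-u(x-\ell e)\big]\le|v+\ell e'|+|v-\ell e| .$$

Since $(a+b)^2\le2(a^2+b^2)$,

$$2\ell^2\le|v+\ell e'|^2+|v-\ell e|^2=2\ell^2+2|v|^2-2\ell\,\langle e-e',v\rangle .$$

This is inequality (1). Therefore

$$|f_t(x)-f_t(x')|\,|v|\ \ge\ \langle v-t(e-e'),\,v\rangle\ \ge\ (1-t/\ell)\,|v|^2 .$$

So $|x-x'|\le(1-t/\ell)^{-1}|f_t(x)-f_t(x')|$, as required. ∎

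**Proof of Theorem 1, parts i–iii.** Let $\ell=\ell_0(T)$, $P=P_\ell$ and $Q=f(P)$. By (5), $\mu(P)=1$. By Lemma 2 with $t=\eta$, the set $Q\subset\Omega$ is Borel and $f:P\to Q$ is a bijection with inverse $g$. In particular $\tilde\mu(Q)=1$ and $\tilde T\circ f=T$ on $P$, so $\tilde T_\#\tilde\mu=\nu$.

For $x\in P$ and $z=f(x)$, Lemma 1 gives

$$|z-\tilde T(z)|=|x-T(x)|-\eta=u(z)-u(\tilde T(z)). \tag{6}$$

The first equality shows that $\ell_0(\tilde T)=\ell_0(T)-\eta$. Integrating (6) with respect to $\mu$ gives the two equalities in

$$W_1(\tilde\mu,\nu)\le\int|z-\tilde T(z)|\,d\tilde\mu=W_1(\mu,\nu)-\eta=\int u\,d\tilde\mu-\int u\,d\nu\le W_1(\tilde\mu,\nu).$$

The first inequality holds because $\tilde T$ induces a coupling, and the last holds by duality. All the terms are thus equal, which proves i, ii and iii. ∎

**Proof of Theorem 1, part iv.** On $Q$, the map $g$ is injective and, by Lemma 2, Lipschitz with constant $L=(1-\eta/\ell)^{-1}$. For any Borel set $E$ we have $P\cap f^{-1}(E)=g(Q\cap E)$. The area formula (3) gives

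$$\tilde\mu(E)=\int_{g(Q\cap E)}\rho(x)\,dx=\int_{Q\cap E}\rho(g(z))\,|\det Dg(z)|\,dz .$$

Hence $\tilde\mu$ has a density $\tilde\rho$, and

$$\tilde\rho(z)=\rho(g(z))\,|\det Dg(z)|\le L^d\rho(g(z))$$

for Lebesgue-almost every $z\in Q$. This then holds for $\tilde\mu$-almost every $z$, that is, at $z=f(x)$ for $\mu$-almost every $x$. Since $g(f(x))=x$ on $P$, part iv follows. ∎

**Proof of Theorem 2.** By the definition of $N(\theta)$, an integer $n\ge0$ satisfies

$$n\le N(\theta)\iff(1-\theta)^nW>W-\ell . \tag{7}$$

We show by induction, for $n\le N(\theta)$, that $\mu_n$ is a probability measure on $\Omega$ with a density, that $W_1(\mu_n,\nu)=(1-\theta)^nW$, and that $(\mu_n,\nu)$ has an optimal map $T_n$ with

$$\ell_0(T_n)=(1-\theta)^nW-(W-\ell).$$

For $n=0$, take $T_0=T$. Suppose the claims hold for $n$, and $n+1\le N(\theta)$. Then $\eta_n=\theta(1-\theta)^nW$, so (7) gives

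$$\ell_0(T_n)-\eta_n=(1-\theta)^{n+1}W-(W-\ell)>0 .$$

Theorem 1 holds for every potential, so it applies to $u_n$, $T_n$ and $\eta_n$. It yields all three claims for $n+1$.

Finally, if $\ell<W$, then (7) with $n=N(\theta)+1$ gives $(1-\theta)^{N(\theta)+1}W\le W-\ell$. Dividing by $1-\theta$ gives the stated bound. ∎

**Proof of Proposition 1.** By (5), the sets $P_{1/k}$, $k\ge1$, cover $\mu$-almost all of $\Omega$. It therefore suffices to fix $\ell>0$ and a Lebesgue null Borel set $Z$, and to show that $A=P_\ell\cap f_\eta^{-1}(Z)$ is Lebesgue null.

For $0<t<\ell/2$, let $A_t=f_t(A)$. By Lemma 2, $A_t$ is a Borel subset of $\Omega$, and $f_{-t}$ is a $2$-Lipschitz map from $A_t$ onto $A$. Hence

$$\mathcal L_d(A_t)\ge2^{-d}\mathcal L_d(A).$$

The map $\nabla u=(f_{-t}-I)/t$ is also Lipschitz on $A_t$, and therefore so is $f_{\eta-t}$. By Lemma 1, $f_{\eta-t}(A_t)=f_\eta(A)\subset Z$. Let $H=D(\nabla u)$ denote the approximate differential of $\nabla u$, which does not depend on $t$. The area formula (3) with $\varphi=1$ gives

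$$\det\big(I-(\eta-t)H(z)\big)=0\qquad\text{for almost every }z\in A_t .$$

For a fixed $z$ at which $H(z)$ exists, this determinant is a polynomial in $t$ of degree at most $d$. It equals $1$ at $t=\eta$, so it has at most $d$ roots. Thus, given distinct $t_1,\dots,t_m\in(0,\ell/2)$, almost every point of $\Omega$ lies in at most $d$ of the sets $A_{t_i}$. Consequently

$$m\,2^{-d}\mathcal L_d(A)\le\sum_{i=1}^m\mathcal L_d(A_{t_i})\le d\,\mathcal L_d(\Omega).$$

Letting $m\to\infty$ gives $\mathcal L_d(A)=0$. ∎
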